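\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Relative Error Decays Cubically\\ for Sparse and Dense Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be the logistic loss of an $m\times n$ data matrix with entries bounded by $M$, let $\|x^*\|_1\le B$, and put $R=MB\ge1$. We compute a solution with $f(x)\le(1+\delta)f(x^*)$ and $O(R^2/\delta)$ non-zero entries from $O((R^2/\delta)^{1/3}\log(4mn))$ matrix-vector products. There is no additive error and no separability assumption. For an $s$-sparse target with bounded entries and constant $\delta$, the $\widetilde O(s^4\log^3(1/\varepsilon))$ iterations of Axiotis and Sviridenko become $\widetilde O(s^{2/3})$. We prove that the sparsity is optimal up to a constant, and that the number of products is optimal up to logarithms, even for randomized algorithms. In the Euclidean setting we improve polynomially on accelerated gradient methods, and show that the complexity is $\Theta((R^2/\delta)^{1/3})$ once $1/\delta$ exceeds a polylogarithm of $m$.
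\end{abstract}

\section{Introduction}

Fitting a logistic model means minimizing $f(x)=\sum_{i=1}^m\log(1+e^{-(Ax)_i})$, where the rows of $A\in\mathbb R^{m\times n}$ are the examples multiplied by their labels. The textbook analyses of first-order methods bound the additive error. They say little when the data are nearly separable, because the best loss is then itself tiny. A relative guarantee is more informative:
\begin{equation}\label{eq:goal}
f(x)\le(1+\delta)f^*,\qquad f^*:=\min_{\|x^*\|_p\le B}f(x^*),\qquad p\in\{1,2\}.
\end{equation}
Let $M$ bound the entries of $A$ in absolute value if $p=1$, and the Euclidean norms of its rows if $p=2$. The scale-free size of the problem is $R=MB$. We measure cost by the number of \emph{products}, that is, multiplications of $A$ or $A^\top$ by a vector. A gradient of $f$ costs two products.

Axiotis and Sviridenko~\cite{AS} observed that the curvature of $f$ is controlled by its value. They used this to reach loss $(1+\delta)f^*+\varepsilon$ in $O(R^2(\delta^{-1}+\log(m/\varepsilon)))$ gradient steps when $p=2$. Curvature conditions of this type have since been studied in general~\cite{VB,VSB}. The fastest rate that we know of under them is the accelerated rate of Lobanov~\cite{Lob}, which is linear in $R$. He also shows that this dependence is essentially unavoidable for linear-span gradient methods on the whole function class. For separable data, large step sizes give faster convergence in terms of the margin $\gamma$~\cite{WBTY,ZWLB}.

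A separate line of work counts products for matrix games. Karmarkar, O'Carroll and Sidford~\cite{KOS1,KOS2} solve such games to accuracy $\varepsilon$ with $\widetilde O(\varepsilon^{-2/3})$ products. In particular they find a separator with $\widetilde O(\gamma^{-2/3})$ products; see~\cite{KOS3} for running times. The exponent is optimal, by Kornowski and Shamir~\cite{KS} for deterministic algorithms and by Wu and Fang~\cite{WF} for randomized ones. Scaling up a separator drives the logistic loss to zero. It does not give~\eqref{eq:goal} on non-separable data, and it does not determine the dependence on $\delta$. A $1/T^3$ rate for a different problem, convex quadratics over the $\ell_1$ ball, is due to Ouyang~\cite{Ouy}.

\paragraph{Our work.}
We show that~\eqref{eq:goal} takes $(R^2/\delta)^{1/3}$ products, up to logarithmic factors, for both $p=1$ and $p=2$. For $p=2$ and small $\delta$ our upper and lower bounds agree up to a constant (Table~\ref{tab:dense}).

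We first turn relative error in $f$ into additive error in a saddle-point problem whose dual variable has mass at most one. We solve that problem with a variant of Mirror Prox~\cite{Nem}. It uses the growing steps that a strongly concave dual allows~\cite{JN,CP}, and a relaxed proximal step in the style of~\cite{CJST}. From~\cite{KOS1,KOS2} we take the central idea of learning a model of the matrix in a weighted Frobenius norm, so that each bad prediction improves the model.

The difficulty is that the weights must follow the iterates. In~\cite{KOS2} this is handled by a multi-point outer loop, a bisection search and a constrained inner solver. We use two different devices: a convex penalty that charges the iterates for exceeding their own running maximum, and a damping rule for long steps. They lead to a single loop with four products per iteration.

The exponent $1/3$ concerns products. As in~\cite{KOS1,KOS2}, the computation between products is polynomial rather than linear, and we do not claim the same exponent for running time. We also give a lighter variant whose iterations cost about as much as gradient steps.

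\begin{table}[t]
\centering
\caption{Products needed for~\eqref{eq:goal} with $p=2$, up to constants. Additive errors are set to $\delta f^*$, and $\cL=\log(f(0)/(\delta f^*))$, which can be of order $R$. The bound from~\cite{Lob} assumes that the ball contains a global minimizer.}
\label{tab:dense}
\smallskip
\begin{tabular}{ll}
\toprule
Algorithm & Products\\
\midrule
Gradient descent with variable steps~\cite{AS} & $R^2(\delta^{-1}+\cL)$\\
Accelerated gradient method~\cite{Lob} & $R(\delta^{-1/2}+\cL)$\\
This paper, Theorem~\ref{thm:dense} & $R^{2/3}(\delta^{-1/3}+\log^{4/3}(4m))$\\
Lower bound, Theorem~\ref{thm:lower} & $R^{2/3}\delta^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sparse logistic regression}

For feature selection one also wants $x$ to have few non-zero entries, and the natural choice is $p=1$. Shalev-Shwartz, Srebro and Zhang~\cite{SSZ} obtain additive error $\varepsilon$ with $O(R^2m/\varepsilon)$ features. The main theorem of~\cite{AS} obtains loss $(1+\delta)f^*+\varepsilon$ with $O(R^2(\delta^{-1}+\log(m/\varepsilon)))$ features. Its iteration bound grows with the square of that sparsity. We know of no later improvement of this tradeoff.

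\paragraph{Our work.}
We remove $\varepsilon$ from both the loss and the sparsity, and we lower the exponent of $R$ in the number of products from $4$ to $2/3$ (Table~\ref{tab:sparse}). The resulting sparsity $O(R^2/\delta)$ does not depend on $m$, $n$ or $f^*$, and it is the best possible.

\begin{table}[t]
\centering
\caption{Sparse logistic regression ($p=1$), with the conventions of Table~\ref{tab:dense}. The iteration bound of~\cite{AS} has further dependences on $\|x^*\|_0$ and $\|x^*\|_\infty$, which we omit.}
\label{tab:sparse}
\smallskip
\begin{tabular}{lll}
\toprule
Algorithm & Sparsity & Products\\
\midrule
Forward greedy selection~\cite{SSZ} & $R^2m/(\delta f^*)$ & $R^2m/(\delta f^*)$\\
Greedy coordinate descent~\cite{AS} & $R^2(\delta^{-1}+\cL)$ & $R^4(\delta^{-1}+\cL)^3$\\
This paper, Theorem~\ref{thm:light} (light iterations) & $R^2/\delta$ & $(R^2/\delta)^{1/2}\log^{1/2}(4mn)$\\
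This paper, Theorem~\ref{thm:sparse} & $R^2/\delta$ & $(R^2/\delta)^{1/3}\log(4mn)$\\
Lower bound, Theorem~\ref{thm:lower} & $R^2/\delta$ & $(R^2/\delta)^{1/3}\log^{-1/3}(R^2/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Notation.}
We write $\one$ for the all-ones vector and $\one_i$ for a standard basis vector. Inequalities, maxima, quotients, logarithms and square roots of vectors are entrywise, and $u_+=\max\{u,0\}$. For matrices, $\ip XY=\sum_{ij}X_{ij}Y_{ij}$. Logarithms are natural.

\paragraph{Norms.}
The number of non-zero entries of $x$ is $\|x\|_0$. For a positive vector $w$, let $\|u\|_{1/w}^2=\sum_ju_j^2/w_j$. Our assumption on the data is $\|A\|_{p\to\infty}\le M$. We assume $R=MB\ge1$, which can be arranged by increasing $M$, and $\delta\in(0,1]$.

\paragraph{Divergences.}
For convex $\phi$, let $V_\phi(u,c)=\phi(u)-\phi(c)-\ip{\nabla\phi(c)}{u-c}$. Then
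\begin{equation}\label{eq:three}
\ip{\nabla\phi(c')-\nabla\phi(c)}{u-c'}=V_\phi(u,c)-V_\phi(u,c')-V_\phi(c',c).
\end{equation}
Suppose that $\phi$ is a separable function of non-negative vectors with $\partial_j^2\phi(u)\ge1/u_j$. Taylor's formula gives
\begin{equation}\label{eq:local}
V_\phi(u,c)\ge\sum_j\frac{(u_j-c_j)^2}{2\max\{u_j,c_j\}}.
\end{equation}
Together with Cauchy--Schwarz, it also gives $V_\phi(u,c)\ge\frac12\|u-c\|_1^2$ when $\|u\|_1,\|c\|_1\le1$.

\paragraph{Computational model.}
An algorithm is given $m,n,M,B,\delta$ and sees $A$ only through products. Arithmetic is exact. We treat separable convex minimization under one coupling constraint, which is a search for one Lagrange multiplier, as an exact operation.

\section{Logistic Regression Analysis via Bounded Dual Mass}

Let $\ell(t)=\log(1+e^{-t})$. We use the standard inequalities $0<\ell''\le-\ell'\le\ell$ and $|\ell'''|\le\ell''$ (see~\cite{Bach,AS}). They imply
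\begin{equation}\label{eq:ell}
\ell(t+\zeta)\ge e^{-|\zeta|}\ell(t),\qquad \ell''(t+\zeta)\le e^{|\zeta|}\ell(t).
\end{equation}
In particular $e^{-R}f(0)\le f^*\le f(0)\le m$.

It is convenient to write the ball of radius $B$ as $Q\cV$.
\begin{itemize}
\item For $p=1$, $\cV$ is the probability simplex in $\mathbb R^{2n}$, $Q=B[I,-I]$, $\omega(v)=\sum_jv_j\log v_j$ and $v_0=\one/(2n)$.
\item For $p=2$, $\cV$ is the Euclidean unit ball in $\mathbb R^n$, $Q=BI$, $\omega(v)=\frac12\|v\|_2^2$ and $v_0=0$.
\end{itemize}
The matrix $K=-AQ$ belongs to the convex set $\cK=\{X:\|X\|_{p\to\infty}\le R\}$.

\paragraph{A surrogate with bounded dual mass.}
Let $H(\pi)=-\pi\log\pi-(1-\pi)\log(1-\pi)$. Then $\ell(t)=\max_{\pi\in[0,1]}\{-\pi t+H(\pi)\}$, with maximizer $\pi=-\ell'(t)\le\ell(t)$. So a solution of loss at most $F$ has dual mass at most $F$. For a scale $F\in(0,m]$, we impose this as a constraint and rescale:
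\begin{gather*}
\cY=\{y\in[0,1/F]^m:\|y\|_1\le1\},\qquad h(y)=-\frac1F\sum_iH(Fy_i),\\
L(v,y)=y^\top Kv-h(y),\qquad g(v)=\max_{y\in\cY}L(v,y),\qquad g^*=\min_{v\in\cV}g(v).
\end{gather*}
Since $\partial_i^2h(y)=1/(y_i(1-Fy_i))$, inequality~\eqref{eq:local} applies to $h$. We call $v\in\cV$ a \emph{$\Delta$-minimizer} if $g(v)\le g^*+\Delta$.

\begin{lemma}[From additive to relative error]\label{lem:surrogate}
If $F\ge f^*$ and $v$ is a $\Delta$-minimizer, then $f(Qv)\le f^*+(e^\Delta-1)F$.
\end{lemma}
\begin{proof}
Dropping the constraint $\|y\|_1\le1$ shows that $g^*\le f^*/F$. Let $t=AQv$. Let $b\ge0$ be the least number for which the values $\pi_i=-\ell'(t_i+b)$ sum to at most $F$. Then $b\sum_i\pi_i=bF$, and by~\eqref{eq:ell},
\[
g(v)\ge L(v,\pi/F)=\frac1F\sum_i\big(\ell(t_i+b)+b\pi_i\big)\ge e^{-b}\frac{f(Qv)}F+b.
\]
Put $\kappa=1-f^*/F\ge0$. As $g(v)\le1-\kappa+\Delta$, we get
$f(Qv)/F\le e^b(1+\Delta-b)-e^b\kappa\le e^\Delta-\kappa$.
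\end{proof}

\paragraph{Finding the scale.}
Lemma~\ref{lem:surrogate} is informative even when $\Delta$ is large. This lets us find the right $F$ at only a constant-factor overhead.

\begin{lemma}[Scale search]\label{lem:scale}
Let $\gamma\in\{1/3,1/2\}$ and $C\ge R^\gamma$. Suppose that $C\Delta^{-\gamma}$ products suffice to compute a $\Delta$-minimizer, for all $F\in(0,m]$ and $\Delta\in(0,R]$. Then $O(C)$ products suffice to find $F$ with $f^*\le F\le\min\{ef^*,m\}$. For this $F$, every $(\delta/48)$-minimizer $v$ satisfies $f(Qv)\le(1+\delta/8)f^*$.
\end{lemma}
\begin{proof}
We maintain an interval $[\alpha,\alpha+3\Delta]$ containing $\log f^*$, starting from $[\log f(0)-R,\log f(0)]$. While $3\Delta>1$, compute a $\Delta$-minimizer $v$ for $F=e^{\alpha+\Delta}$, and evaluate $f(Qv)$. If $f(Qv)\le e^\Delta F$, then $\log f^*\le\alpha+2\Delta$. Otherwise Lemma~\ref{lem:surrogate} shows that $\log f^*>\alpha+\Delta$. Either way we discard a third of the interval. The costs form a geometric series with sum $O(C)$. At the end we take $F=e^{\alpha+3\Delta}$. The last claim follows from Lemma~\ref{lem:surrogate} and $e(e^{\delta/48}-1)\le\delta/8$.
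\end{proof}

\paragraph{Multiplicative sparsification.}
To make a solution sparse we use Maurey's sampling argument~\cite{Pis}, as~\cite{SSZ} did for additive error. For the logistic loss, its error is multiplicative.

\begin{lemma}[Sparsification]\label{lem:maurey}
Let $p=1$, $v\in\cV$ and $k\ge R^2$. Let $\hat v$ be the empirical distribution of $k$ independent samples from $v$. Then $\|Q\hat v\|_0\le k$, $\|Q\hat v\|_1\le B$, and $\E f(Q\hat v)\le(1+2R^2/k)f(Qv)$.
\end{lemma}
\begin{proof}
The first two claims are immediate. Let $t=AQv$ and $\zeta=AQ(\hat v-v)$. Taylor's formula, \eqref{eq:ell} and the inequality $e^{|z|}-1-|z|\le e^z+e^{-z}-2$ give
\begin{equation}\label{eq:taylor}
\ell(t_i+\zeta_i)\le\ell'(t_i)\zeta_i+\ell(t_i)\big(e^{\zeta_i}+e^{-\zeta_i}-1\big).
\end{equation}
Each $\zeta_i$ is a centered average of $k$ independent variables in $[-R,R]$. By Hoeffding's lemma, $\E e^{\pm\zeta_i}\le e^{R^2/(2k)}\le1+R^2/k$. Take expectations and sum over $i$.
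\end{proof}

\section{Sparse logistic regression}\label{sec:sparse}

It remains to minimize $g$ with few products. We describe the method for both values of $p$. Let $\cZ=\cV\times\cY$, write its points as $z=(z^v,z^y)$, and abbreviate $h(z)=h(z^y)$. The map $Jz=(K^\top z^y,-Kz^v)$ is skew-symmetric and costs two products. We let $J_t$ be the same map with an explicit model $K_t$ in place of $K$.

Algorithm~\ref{alg} keeps a center $c_t\in\cZ$, a weight $S_t\ge1$, and a positive vector $w_t\ge c_t$ of \emph{capacities}. Its regularizer is $\Phi_t=D_t+P_{w_t}$, where
\[
D_t(u)=V_\omega(u^v,c_t^v)+S_tV_h(u^y,c_t^y),\qquad
P_w(u)=\sum_j\int_{w_j}^{\max\{u_j,w_j\}}\log\frac{\tau}{w_j}\,d\tau.
\]
The penalty $P_w$ is convex and continuously differentiable. Thus $\Phi_t$ is convex and non-negative, and $\Phi_t(c_t)=0$. Models are compared in the norm $\|X\|_w^2=\sum_{ij}w_i^yw_j^vX_{ij}^2$.

\begin{algorithm}[ht]
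\caption{Mirror Prox with capacities}\label{alg}
\textbf{Input:} $T$, $\Lambda\ge2$, and $y_0\in\cY$ with $0<y_0<\one/F$.

Set $\eta=\sqrt T/(160R\Lambda)$, $r=16\Lambda/T$, $\xi=\Lambda/T$, $c_0=(v_0,y_0)$, $S_0=1$ and $K_0=0$.

Set $w_0=c_0$ if $p=1$, and $w_0=(\one,y_0)$ if $p=2$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Let $a_t=\eta\sqrt{S_t}$. Compute $Jc_t$, and find $z_t\in\cZ$ such that for all $u\in\cZ$,
\begin{equation}\label{eq:trial}
a_t\big[\ip{Jc_t+J_t(z_t-c_t)}{z_t-u}+h(z_t)-h(u)\big]+\tfrac12\Phi_t(z_t)-\tfrac12\Phi_t(u)\le\xi.
\end{equation}
\item Let $\theta_t=r/\max\{r,\Phi_t(z_t)\}$ and $S_{t+1}=S_t+\theta_ta_t$.
\item Compute $Jz_t$, and let $c_{t+1}=\operatorname{argmin}_{u\in\cZ}\big\{\theta_ta_t[\ip{Jz_t}u+h(u)]+\Phi_t(u)\big\}$.
\item Let $d_t=\theta_t(z_t-c_t)$, $q_t=c_{t+1}-c_t$, and $w_{t+1}=\max\{w_t,\ c_{t+1},\ (c_t+d_t)/2\}$.
\item Let $Z_t=q_t^y(d_t^v)^\top-d_t^y(q_t^v)^\top$. In the norm $\|\cdot\|_{w_{t+1}}$, project $K_t$ onto $\{X:\ip X{Z_t}=\ip K{Z_t}\}$ and then onto $\cK$. Call the result $K_{t+1}$.
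\end{enumerate}
\textbf{Return} $\bar v=\sum_t\theta_ta_tz_t^v\big/\sum_t\theta_ta_t$.
\end{algorithm}

The capacities are the essential feature. They dominate the iterates, so by~\eqref{eq:local} the regularizer controls movement in the norm $\|\cdot\|_{1/w}$. The penalty keeps their total growth to $O(\Lambda)$, which bounds the total squared prediction error of the model. The damping $\theta_t$ limits the damage of any one prediction. Together these allow $\eta$ to be of order $\sqrt T/R$, up to logarithms, where Mirror Prox would use $1/R$.

Only $Jc_t$ and $Jz_t$ require products. Step 5 uses $\ip K{Z_t}=-\theta_t\ip{Jz_t-Jc_t}{q_t}$, and projecting onto $\cK$ clips entries ($p=1$) or rescales rows ($p=2$). For Step 1, write $\Phi_t(v,y)=\Phi_t^v(v)+\Phi_t^y(y)$. Condition~\eqref{eq:trial} says that $z_t$ has duality gap at most $\xi$ for
\[
a_t\big[y^\top K_tv+(c_t^y)^\top(K-K_t)v+y^\top(K-K_t)c_t^v-h(y)\big]+\tfrac12\Phi_t^v(v)-\tfrac12\Phi_t^y(y).
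\]
This convex-concave function is explicitly known once $Jc_t$ is. So $z_t$ exists by the minimax theorem, and standard convex programming finds it in polynomial time with no access to $A$. Finally, the entropies have infinite slope at the ends of their domains. Hence every center has $0<c_t^y<\one/F$, and $c_t^v>0$ if $p=1$, so all the gradients we use exist.

Our main result follows. Its proof is in Appendix~\ref{app:sparse}.

\begin{theorem}[Sparse logistic regression]\label{thm:sparse}
Let $A\in[-M,M]^{m\times n}$, $R=MB\ge1$, $\delta\in(0,1]$, and let $j\ge1$ be an integer. There is an algorithm that uses
\[
O\big((R^2/\delta)^{1/3}\log(4mn)\big)+j
\]
products and returns $x$ with $\|x\|_1\le B$ and $\|x\|_0\le\lceil16R^2/\delta\rceil$ such that, with probability at least $1-2^{-j}$,
\[
f(x)\le(1+\delta)f(x^*)\qquad\text{for every $x^*$ with }\|x^*\|_1\le B.
\]
\end{theorem}

Taking $B=O(s)$ and $\delta=0.1$ gives the following.

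\begin{corollary}
Suppose that $x^*$ is $s$-sparse and that the entries of $A$ and $x^*$ are $O(1)$. Then $O(s^{2/3}\log(4mn))$ products suffice to find an $O(s^2)$-sparse $x$ that satisfies $f(x)\le1.1f(x^*)$ with probability at least $0.99$.
\end{corollary}

In this setting, Corollary 4.2 of~\cite{AS} gives loss $1.1f(x^*)+\varepsilon$ with sparsity $\widetilde O(s^2\log\frac1\varepsilon)$ after $\widetilde O(s^4\log^3\frac1\varepsilon)$ gradient evaluations.

If cheap iterations matter more than the number of products, we can switch off the model, the capacities and the damping. What remains is an accelerated Mirror Prox, as in~\cite{JN}, applied to our surrogate.

\begin{theorem}[Sparse logistic regression with light iterations]\label{thm:light}
The guarantees on $x$ in Theorem~\ref{thm:sparse} can also be obtained with $O(R\sqrt{\log(4mn)/\delta})$ iterations, followed by $j$ rounds of sampling. An iteration takes four products, $O(m+n)$ further operations, and the solution of two monotone equations in one variable, each of which can be evaluated in $O(m)$ time.
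\end{theorem}

Both theorems use randomness only for sampling. Remark~\ref{rem:derand} removes it, at the cost of $O(R^2/\delta)$ more products and a constant factor in the sparsity.

\section{Dense logistic regression}\label{sec:dense}

Without a sparsity requirement we can skip the sampling, and the algorithm of Theorem~\ref{thm:sparse} is deterministic. For $p=2$ we gain in two further ways. The primal capacities never move, so $n$ disappears from the bound. Also, a rough solution locates the optimal dual vector well enough that a second run can use a constant $\Lambda$. This removes all logarithms from the term that depends on $\delta$.

\begin{theorem}[Dense logistic regression]\label{thm:dense}
Let the rows of $A$ have Euclidean norm at most $M$, and let $R=MB\ge1$ and $\delta\in(0,1]$. There is a deterministic algorithm that uses
\[
O\big(R^{2/3}(\delta^{-1/3}+\log^{4/3}(4m))\big)
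\]
products and returns $x$ with $\|x\|_2\le B$ and $f(x)\le(1+\delta)f(x^*)$ for every $x^*$ with $\|x^*\|_2\le B$.
\end{theorem}

The proof is in Appendix~\ref{app:dense}.

\section{Lower bounds}\label{sec:lower}

The following bounds hold on linearly separable data, even if the output may leave the ball.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold whenever $R\ge1$, $\delta\in(0,1]$ and $R^2/\delta\ge C$.
\begin{enumerate}
\item[(a)] There is a separable instance with $p=1$ and $MB=R$ on which every $x\in\mathbb R^n$ satisfying~\eqref{eq:goal} has $\|x\|_0\ge cR^2/\delta$.
\item[(b)] Suppose that a randomized algorithm achieves~\eqref{eq:goal} with probability at least $1/2$ on every separable instance with $MB=R$ and $m,n\le R^2/\delta$. In the worst case it uses at least $c(R^2/\delta)^{1/3}$ products if $p=2$, and at least $c(R^2/\delta)^{1/3}/\log^{1/3}(R^2/\delta)$ products if $p=1$.
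\end{enumerate}
\end{theorem}

Thus the sparsity in Theorem~\ref{thm:sparse} is optimal up to a constant as a function of $R$ and $\delta$. In high dimension, so is the number of products in Theorem~\ref{thm:dense} when $\delta\le\log^{-4}(4m)$. A polylogarithmic gap in the number of products remains for $p=1$, and for $p=2$ with larger $\delta$.

Part (a) is a relative-error counterpart of the tightness examples in~\cite{SSZ}. Part (b) hides a good classifier in the kernel of a Gaussian matrix. It relies on the known principle that adaptive products leave a fresh Gaussian block, which has been used for rank testing~\cite{SWYZ}, linear regression~\cite{BHSW} and games~\cite{WF}. Appendix~\ref{app:lower} gives self-contained proofs.

\appendix

\section{Missing Proofs from Section~\ref{sec:sparse}}\label{app:sparse}

\subsection{Main lemmas on the updates}

For $z,u\in\cZ$, define
\[
\Gamma(z,u)=L(z^v,u^y)-L(u^v,z^y)=\ip{Jz}{z-u}+h(z)-h(u).
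\]
Fix a saddle point $u^*=(v^*,y^*)$ of $L$ on $\cZ$, so that $\Gamma(z,u^*)\ge0$ for all $z$. Let $y(v)$ be the maximizer of $L(v,\cdot)$ on $\cY$. We also set
\[
\mu_t=\|w_t-w_0\|_1,\qquad \beta_t=\tfrac12\theta_t\Phi_t(z_t)+\|(c_{t+1}-w_t)_+\|_1.
\]
Note that $w_0\le w_t\le\one$ for all $t$. In particular $w_t^v=\one$ throughout when $p=2$. Since $\Phi_t$ is convex and vanishes at $c_t$,
\begin{equation}\label{eq:damp}
\Phi_t(c_t+d_t)\le\theta_t\Phi_t(z_t)\le r.
\end{equation}

The first lemma shows that raising a capacity gains a term linear in the increase, while the comparator pays only a logarithm. The effect resembles the negative regret from increasing learning rates in~\cite{ALNS}.

\begin{lemma}[One iteration]\label{lem:step}
Let $\mathrm{err}_t=a_t\ip{K-K_t}{Z_t}-\frac12\Phi_t(c_{t+1})$. For every $u\in\cZ$,
\[
\theta_ta_t\Gamma(z_t,u)+\beta_t\le D_t(u)-D_{t+1}(u)+\ip u{\log(w_{t+1}/w_t)}+\xi+\mathrm{err}_t.
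\]
\end{lemma}
\begin{proof}
We drop the index $t$ from scalars and vectors, and write $c'=c_{t+1}$ and $w'=w_{t+1}$. The optimality condition in Step 3 is
\[
\ip{\theta a(Jz+\nabla h(c'))+\nabla D_t(c')+\nabla P_w(c')}{u-c'}\ge0.
\]
By~\eqref{eq:three}, the definition of $V_h$, and $S_{t+1}=S_t+\theta a$,
\[
\ip{\theta a\nabla h(c')+\nabla D_t(c')}{u-c'}=\theta a\big(h(u)-h(c')\big)+D_t(u)-D_{t+1}(u)-D_t(c').
\]
Next, $\nabla P_w(c')=\log(\max\{c',w\}/w)$ lies between $0$ and $\log(w'/w)$, and $u_j\ge0$ wherever $w'_j\ne w_j$. Using this, and evaluating the integral that defines $P_w$, we get
\[
\ip{\nabla P_w(c')}u\le\ip u{\log(w'/w)},\qquad
\ip{\nabla P_w(c')}{c'}=P_w(c')+\|(c'-w)_+\|_1.
\]
Combining the last three displays gives
\begin{multline}\label{eq:A}
\theta a\big[\ip{Jz}{c'-u}+h(c')-h(u)\big]+\|(c'-w)_+\|_1\\
\le D_t(u)-D_{t+1}(u)+\ip u{\log(w'/w)}-\Phi_t(c').
\end{multline}
Now apply~\eqref{eq:trial} at $c'$ and multiply by $\theta\le1$. Since $Jc+J_t(z-c)=Jz-(J-J_t)(z-c)$,
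\begin{equation}\label{eq:B}
\theta a\big[\ip{Jz}{z-c'}+h(z)-h(c')\big]+\tfrac\theta2\Phi_t(z)\le\xi+\tfrac12\Phi_t(c')+a\ip{(J-J_t)d}{z-c'}.
\end{equation}
We have $z-c'=d/\theta-q$, and $J-J_t$ is skew-symmetric. So the last inner product equals $-\ip{(J-J_t)d}q=\ip{K-K_t}{Z_t}$. Adding~\eqref{eq:A} and~\eqref{eq:B} proves the lemma.
\end{proof}

\begin{lemma}[Total model error]\label{lem:model}
For every $\tau\le T$, we have $\sum_{t<\tau}\mathrm{err}_t\le16\eta^2rR^2(1+\mu_\tau)^2$.
\end{lemma}
\begin{proof}
Fix $t$, and let $\|\cdot\|$ denote $\|\cdot\|_{1/w_{t+1}}$ on either block. By Step 4, $c_t,c_{t+1}\le w_{t+1}$ and $c_t+d_t\le2w_{t+1}$. Hence~\eqref{eq:local} and~\eqref{eq:damp} give
\[
\|d_t^v\|^2+S_t\|d_t^y\|^2\le4D_t(c_t+d_t)\le4r,\qquad
\|q_t^v\|^2+S_t\|q_t^y\|^2\le2\Phi_t(c_{t+1}).
\]
For the primal block when $p=2$, we use $V_\omega(u,c)=\frac12\|u-c\|^2$ in place of~\eqref{eq:local}.

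Let $\|\cdot\|_*$ be the dual of the matrix norm $\|\cdot\|_{w_{t+1}}$. It satisfies $\|yv^\top\|_*=\|y\|\,\|v\|$. By the triangle inequality and Cauchy--Schwarz,
\[
\sqrt{S_t}\,\|Z_t\|_*\le\sqrt{S_t}\,\big(\|q_t^y\|\|d_t^v\|+\|d_t^y\|\|q_t^v\|\big)\le\sqrt{8r\,\Phi_t(c_{t+1})}.
\]
Let $E_t=K-K_t$ and $\rho_t=|\ip{E_t}{Z_t}|/\|Z_t\|_*$, with $\rho_t=0$ if $Z_t=0$. Then
\begin{equation}\label{eq:err}
\mathrm{err}_t\le\eta\rho_t\sqrt{8r\,\Phi_t(c_{t+1})}-\tfrac12\Phi_t(c_{t+1})\le4\eta^2r\rho_t^2.
\end{equation}

The number $\rho_t$ is the distance from $K_t$ to the affine set in Step 5. Both that set and $\cK$ contain $K$, so
\[
\|E_{t+1}\|_{w_{t+1}}^2\le\|E_t\|_{w_{t+1}}^2-\rho_t^2.
\]
Put $W_t=\|w_t^v\|_1\|w_t^y\|_1$ if $p=1$, and $W_t=\|w_t^y\|_1$ if $p=2$. The capacities only grow, and $\|E_t\|_{p\to\infty}\le2R$. Therefore
\[
\|E_0\|_{w_0}^2\le4R^2W_0,\qquad \|E_t\|_{w_{t+1}}^2-\|E_t\|_{w_t}^2\le4R^2(W_{t+1}-W_t).
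\]
Telescoping gives $\sum_{t<\tau}\rho_t^2\le4R^2W_\tau\le4R^2(1+\mu_\tau)^2$. The lemma now follows from~\eqref{eq:err}.
\end{proof}

The total price paid by a comparator $u$ will be at most
\[
\Psi(u)=D_0(u)+\max\big\{\ip u{\log(w/w_0)}:\ w_0\le w\le\one,\ \ 1+\|w-w_0\|_1\le10\Lambda\big\}.
\]

\begin{lemma}[Convergence]\label{lem:main}
If $\Psi(u^*)\le2\Lambda$, then the output of Algorithm~\ref{alg} satisfies
\[
g(\bar v)-g^*\le\big(\Psi(v^*,y(\bar v))+2\Lambda\big)\frac{(1920R\Lambda)^2}{T^3}.
\]
\end{lemma}
\begin{proof}
\emph{The capacities stay small.} The integrand in $P_w$ is at least $1/2$ beyond $2w_j$, so $\|(u/2-w)_+\|_1\le P_w(u)$. With~\eqref{eq:damp}, this gives
\[
\mu_{t+1}-\mu_t\le\|(c_{t+1}-w_t)_+\|_1+\|((c_t+d_t)/2-w_t)_+\|_1\le\min\{2\beta_t,\,3\}.
\]
The bound $3$ holds because $c_{t+1}$ and $c_t+d_t$ lie in $\cZ$, and each block that contributes has $\ell_1$ norm at most one.

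We show by induction that $\mu_\tau\le8\Lambda$ for all $\tau\le T$. This is clear for $\tau=0$. If $\mu_{\tau-1}\le8\Lambda$, then $1+\mu_\tau\le8\Lambda+4\le10\Lambda$. Lemma~\ref{lem:model} then gives $\sum_{t<\tau}\mathrm{err}_t\le1600\eta^2rR^2\Lambda^2=\Lambda$. Also $\tau\xi\le\Lambda$. Summing Lemma~\ref{lem:step}, we obtain
\begin{equation}\label{eq:sum}
\sum_{t<\tau}\theta_ta_t\Gamma(z_t,u)+\sum_{t<\tau}\beta_t\le\Psi(u)+2\Lambda\qquad\text{for all }u\in\cZ.
\end{equation}
At $u=u^*$ this yields $\sum_{t<\tau}\beta_t\le4\Lambda$, and so $\mu_\tau\le8\Lambda$. This completes the induction. In particular~\eqref{eq:sum} holds for $\tau=T$, and $\sum_{t<T}\beta_t\le4\Lambda$.

\emph{The weights grow quickly.} An iteration with $\theta_t<1$ has $\beta_t\ge r/2=8\Lambda/T$, so there are at most $T/2$ of them. An iteration with $\theta_t=1$ and $S_t<\eta^2$ at least doubles $S_t$. If there are $k\ge1$ of those, then $k\le2^{k-1}<\eta^2\le T/4$. So at least $T/4$ iterations have $\theta_t=1$ and $S_t\ge\eta^2$. In each of them $S_{t+1}\le2S_t$, and
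\begin{equation}\label{eq:growth}
\sqrt{S_{t+1}}-\sqrt{S_t}=\frac{\eta\sqrt{S_t}}{\sqrt{S_{t+1}}+\sqrt{S_t}}\ge\frac\eta3.
\end{equation}
Hence $\sum_t\theta_ta_t=S_T-1\ge(\eta T/12)^2=T^3/(1920R\Lambda)^2$.

\emph{Conclusion.} Take $u=(v^*,y(\bar v))$. Since $L$ is affine in $v$ and $L(v^*,\cdot)\le g^*$,
\begin{equation}\label{eq:avg}
(S_T-1)\big(g(\bar v)-g^*\big)\le\sum_{t<T}\theta_ta_t\Gamma(z_t,u).
\end{equation}
Combining this with~\eqref{eq:sum} proves the lemma.
\end{proof}

To bound $\Psi$, let $\mathrm{rel}(y)=\sum_iy_i\log(y_i/y_{0,i})$. Suppose that $Fy_0\le\frac34\one$. Since $-\log(1-\pi)\le2\pi$ on $[0,\frac34]$,
\begin{equation}\label{eq:Vh}
V_h(y,y_0)=\mathrm{rel}(y)+\frac1F\sum_i(1-Fy_i)\log\frac{1-Fy_i}{1-Fy_{0,i}}\le\mathrm{rel}(y)+2\|y_0\|_1.
\end{equation}

\begin{lemma}[Cold start]\label{lem:cold}
Let $y_0=\one/(2m)$. Let $\Lambda=1+\log(4mn)$ if $p=1$, and $\Lambda=1+\log(4m)$ if $p=2$. Then $D_0\le\Lambda$ on $\cZ$, and Algorithm~\ref{alg} with $T=\lceil250\Lambda(R^2/\Delta)^{1/3}\rceil$ returns a $\Delta$-minimizer.
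\end{lemma}
\begin{proof}
As $F\le m$, inequality~\eqref{eq:Vh} gives $V_h(y,y_0)\le\log(2m)+1$. Also $V_\omega(v,v_0)$ is at most $\log(2n)$ if $p=1$, and at most $\frac12\le\log2$ if $p=2$. Hence $D_0\le\Lambda$. For $w_0\le w\le\one$, the dual block contributes at most $\log(2m)$ to $\ip u{\log(w/w_0)}$. The primal block contributes at most $\log(2n)$ if $p=1$, and zero if $p=2$. So $\Psi\le2\Lambda$ on $\cZ$. By Lemma~\ref{lem:main}, the error is at most $4\cdot1920^2R^2\Lambda^3/T^3\le\Delta$.
\end{proof}

\subsection{Theorems}

\subsubsection{Proof of Theorem~\ref{thm:sparse}}
\begin{proof}
By Lemma~\ref{lem:cold}, we may apply Lemma~\ref{lem:scale} with $\gamma=1/3$ and $C=O(R^{2/3}\log(4mn))$. We find the scale $F$ and then compute a $(\delta/48)$-minimizer $v$. This takes $O((R^2/\delta)^{1/3}\log(4mn))$ products, and $f(Qv)\le(1+\delta/8)f^*$.

Apply Lemma~\ref{lem:maurey} with $k=\lceil16R^2/\delta\rceil$. Then $\E f(Q\hat v)\le(1+\delta/8)^2f^*\le(1+\delta/2)f^*$. Since $Q\hat v$ lies in the ball, $f(Q\hat v)-f^*\ge0$. By Markov's inequality, $f(Q\hat v)\le(1+\delta)f^*$ with probability at least $1/2$. We draw $j$ independent copies, evaluate each with one product, and return the best.
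\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:light}}
\begin{proof}
Take $y_0$ and $\Lambda$ from Lemma~\ref{lem:cold}. Run Algorithm~\ref{alg} with $\eta=1/(2R)$ and $\xi=0$, fixing $w_t=\one$, $K_t=0$ and $\theta_t=1$. Now $\Phi_t=D_t$ on $\cZ$, and~\eqref{eq:trial} holds for the minimizer of $a_t[\ip{Jc_t}u+h(u)]+\frac12D_t(u)$. In this problem and in Step 3, the primal block is a multiplicative weights update. The dual block has the form $Fy_i=1/(1+e^{b-\alpha_i})$, where the $\alpha_i$ are explicit and $b\ge0$ is the least number for which $\|y\|_1\le1$. This gives the stated cost per iteration.

The proof of Lemma~\ref{lem:step} applies unchanged. Both divergences dominate $\frac12\|\cdot\|_1^2$, so by Cauchy--Schwarz,
\[
a_t\ip K{Z_t}\le\eta R\sqrt{S_t}\big(\|q_t^y\|_1\|d_t^v\|_1+\|d_t^y\|_1\|q_t^v\|_1\big)
\le\sqrt{D_t(z_t)D_t(c_{t+1})}.
\]
Thus $\mathrm{err}_t\le\frac12D_t(z_t)=\beta_t$. Summing Lemma~\ref{lem:step} gives $\sum_ta_t\Gamma(z_t,u)\le D_0(u)\le\Lambda$. Since $\eta\le1$, inequality~\eqref{eq:growth} holds in every iteration, and $S_T-1\ge T^2/(36R^2)$. By~\eqref{eq:avg}, $g(\bar v)-g^*\le36R^2\Lambda/T^2$. Now use Lemma~\ref{lem:scale} with $\gamma=1/2$ and $C=O(R\sqrt\Lambda)$, and finish as in the previous proof.
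\end{proof}

\begin{remark}[Deterministic sparsification]\label{rem:derand}
Let $k=\lceil128R^2/\delta\rceil$, $\kappa=4R^2/k^2$ and $t=AQv$. Choose the $k$ samples one at a time, starting from $\zeta=0$. Choosing index $j$ adds $u=AQ(\one_j-v)/k$ to $\zeta$. Here $|u_i|\le2R/k\le1$, so $e^{\pm u_i}\le1+\kappa\pm u_i$. After $l$ choices, consider the potential
\[
\sum_i\Big[\ell'(t_i)\zeta_i+(1+\kappa)^{k-l}\ell(t_i)\big(e^{\zeta_i}+e^{-\zeta_i}\big)\Big].
\]
The next choice increases it by at most a known linear function of $u$, whose mean over $j\sim v$ is zero. One product finds an index $j$ for which this function is non-positive, and a second product updates $\zeta$. By~\eqref{eq:taylor}, the final loss is at most $(2(1+\kappa)^k-1)f(Qv)\le(1+\delta/8)f(Qv)$.
\end{remark}

\section{Missing Proofs from Section~\ref{sec:dense}}\label{app:dense}

\subsection{Warm start lemma}

In this appendix $p=2$ and $\lambda=\log(4m)$.

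\begin{lemma}[Warm start]\label{lem:warm}
Given a $(1/\lambda)$-minimizer $\tilde v$, a $\Delta$-minimizer can be computed with $O((R\lambda)^{2/3}+(R^2/\Delta)^{1/3})$ products.
\end{lemma}
\begin{proof}
For any $v\in\cV$, inequality~\eqref{eq:local} and the optimality of $y(v)$ give
\[
\tfrac12\big\|\sqrt{y^*}-\sqrt{y(v)}\big\|_2^2\le V_h(y^*,y(v))\le g(v)-L(v,y^*)\le g(v)-g^*.
\]
Call $y\in\cY$ \emph{close} if $\|\sqrt y-\sqrt{y^*}\|_2^2\le2/\lambda$. Then $y^*$ is close, and so is $y(v)$ for every $(1/\lambda)$-minimizer $v$.

Compute $\tilde y=y(\tilde v)$ with one product. We run Algorithm~\ref{alg} with
\[
y_0=\tilde y/2+\one/(4m),\qquad\Lambda=40.
\]
Note that $\|y_0\|_1\le\frac34$ and $Fy_0\le\frac34\one$. Every $w$ in the definition of $\Psi$ has $w^v=\one$ and $\|w^y\|_1\le400$. For $y\in\cY$, Jensen's inequality gives
\[
\sum_iy_i\log\frac{w^y_i}{y_{0,i}}\le\mathrm{rel}(y)+\|y\|_1\log\frac{400}{\|y\|_1}\le\mathrm{rel}(y)+6.
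\]
Together with~\eqref{eq:Vh} and $V_\omega(v^*,0)\le\frac12$, this shows that $\Psi(v^*,y)\le8+2\,\mathrm{rel}(y)$.

We always have $y_i/y_{0,i}\le4m$, and hence $\mathrm{rel}(y)\le\lambda$. If $y$ is close we can say more, because $\|\sqrt y-\sqrt{\tilde y}\|_2^2\le8/\lambda$. Coordinates with $y_i>4\tilde y_i$ satisfy $y_i\le4(\sqrt{y_i}-\sqrt{\tilde y_i})^2$, so their total mass is at most $32/\lambda$. The other coordinates satisfy $y_i/y_{0,i}\le8$. Therefore $\mathrm{rel}(y)\le32+\log8$, and $\Psi(v^*,y)\le80=2\Lambda$.

Since $y^*$ is close, Lemma~\ref{lem:main} applies. With the bound $\mathrm{rel}\le\lambda$, it gives $g(\bar v)-g^*=O(\lambda R^2/T^3)$. This is at most $1/\lambda$ once $T$ exceeds a suitable constant times $(R\lambda)^{2/3}$. For such $T$ the vector $y(\bar v)$ is close, so the same lemma gives $g(\bar v)-g^*=O(R^2/T^3)$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}
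\begin{proof}
Lemmas~\ref{lem:cold} and~\ref{lem:scale} find the scale $F$ with $O(R^{2/3}\lambda)$ products. Lemma~\ref{lem:cold} then finds a $(1/\lambda)$-minimizer with $O(R^{2/3}\lambda^{4/3})$ products. Lemma~\ref{lem:warm} turns it into a $(\delta/48)$-minimizer $v$ with $O(R^{2/3}(\lambda^{2/3}+\delta^{-1/3}))$ more. By Lemma~\ref{lem:scale}, $x=Qv$ satisfies~\eqref{eq:goal}.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Lemmas on the hard instances}

There is a multiset $\Sigma$ of $m=O(N^2)$ vectors in $\{-1,1\}^N$ such that the coordinates of a uniformly random $\sigma\in\Sigma$ are unbiased and $4$-wise independent~\cite{ABI}. Given $b\in\mathbb R^N$ and $G\in\mathbb R^{N\times N}$, let $A(b,G)$ be the matrix with rows $b+G^\top\sigma$ for $\sigma\in\Sigma$.

\begin{lemma}[Signal and noise]\label{lem:noise}
Let $A=A(b,G)$. Suppose that $Gx^*=0$ and $\ip b{x^*}=4\delta$, so that $x^*$ separates the data. If $f(x)\le(1+\delta)f(x^*)$, then $|\ip bx|>\frac{\sqrt\delta}{16}\|Gx\|_2$.
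\end{lemma}
\begin{proof}
On $[0,\infty)$ we have $-\ell'\ge\ell/2$, so $\ell(4\delta)\le e^{-2\delta}\log2$. Hence
\[
(1+\delta)f(x^*)/m\le e^{-\delta}\log2\le(1-\delta/2)\log2<\log2-\delta/12.
\]
Suppose that $|\ip bx|\le\frac{\sqrt\delta}{16}\|Gx\|_2$. It suffices to show that $f(x)/m\ge\log2-\delta/12$.

Let $X=\ip bx+\ip\sigma{Gx}$ and $\rho^2=\E X^2=\ip bx^2+\|Gx\|_2^2$. By $4$-wise independence, $\E X^4\le3\rho^4$. The Paley--Zygmund inequality gives $\Pr[|X|\ge\rho/2]\ge3/16$. Since $\ell(t)=\log2-t/2+\log\cosh(t/2)$,
\[
\frac{f(x)}m=\E\,\ell(X)\ge\log2-\frac{\sqrt\delta\,\rho}{32}+\frac3{16}\log\cosh\frac\rho4.
\]
For $|\alpha|<1$, Jensen's inequality with weights $(1\pm\alpha)/2$ gives
\[
\log\cosh t\ge\alpha t-\tfrac{1+\alpha}2\log(1+\alpha)-\tfrac{1-\alpha}2\log(1-\alpha)\ge\alpha t-\alpha^2.
\]
With $\alpha=\frac23\sqrt\delta$ the terms in $\rho$ cancel, and $\log2-\delta/12$ remains.
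\end{proof}

Let $\mathcal G_N$ be the law of an $N\times N$ matrix $G_0$ with independent standard Gaussian entries. Let $\mathcal S_N$ be the law of the singular matrix $(I-\nu\nu^\top)G_0$, where $\nu$ is an independent uniform unit vector. Both laws are invariant under orthogonal transformations on either side, and therefore also under transposition.

\begin{lemma}[Singularity is hard to detect]\label{lem:gauss}
Consider a deterministic test that makes at most $q\le N-2$ adaptive products with $G$ or $G^\top$. Let $P_{\mathcal G}$ and $P_{\mathcal S}$ be its acceptance probabilities under $\mathcal G_N$ and $\mathcal S_N$. Then
\[
P_{\mathcal S}^2\le\frac{N(N-1)}{(N-q)(N-q-1)}\,P_{\mathcal G}.
\]
\end{lemma}
\begin{proof}
We use induction on $q$. The case $q=0$ is trivial. For $q\ge1$, invariance lets us assume that the first product is $G\one_1$. Write it as $\chi u$ with $\chi>0$ and $\|u\|_2=1$. Choose, as a measurable function of $u$, an orthogonal matrix $O_u$ with first column $u$. Then
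\[
O_u^\top G=\begin{pmatrix}\chi&\zeta^\top\\0&G'\end{pmatrix}.
\]
Under $\mathcal G_N$, the variables $u,\chi,\zeta,G'$ are independent. Here $u$ is uniform, $\chi$ has the chi distribution with $N$ degrees of freedom, $\zeta$ is standard Gaussian, and $G'\sim\mathcal G_{N-1}$.

Under $\mathcal S_N$, the first column is a standard Gaussian vector in $\nu^\perp$, given $\nu$. So $(u,\nu)$ is a uniform orthonormal pair, and $\chi$ is independent of it and has $N-1$ degrees of freedom. Thus $O_u^\top\nu=(0,\nu')$, with $\nu'$ uniform and independent of $(u,\chi)$. The last $N-1$ columns of $O_u^\top G_0$ are standard Gaussian and independent of $(u,\chi,\nu')$. Projecting them orthogonally to $(0,\nu')$ gives the last $N-1$ columns of $O_u^\top G$. So $u,\chi,\zeta,G'$ are again independent, $u$ and $\zeta$ have the same laws as before, and $G'\sim\mathcal S_{N-1}$.

Below, expectations are under $\mathcal G_N$. The likelihood ratio of $(u,\chi,\zeta)$ is $Y=\chi^{-1}/\E\chi^{-1}$. Since $\E\chi^{-2}=1/(N-2)$ and $\E\chi^{-1}\ge(\E\chi^2)^{-1/2}=N^{-1/2}$, we have $\E Y^2\le N/(N-2)$.

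Given $(u,\chi,\zeta)$, each later product can be answered with one product with $G'$ or its transpose. Let $\pi_{\mathcal G}$ and $\pi_{\mathcal S}$ be the conditional acceptance probabilities. By Cauchy--Schwarz and the induction hypothesis for $(N-1,q-1)$,
\[
P_{\mathcal S}^2=\big(\E[Y\pi_{\mathcal S}]\big)^2\le\E Y^2\cdot\E\pi_{\mathcal S}^2\le\frac N{N-2}\cdot\frac{(N-1)(N-2)}{(N-q)(N-q-1)}\,\E\pi_{\mathcal G}.
\]
As $\E\pi_{\mathcal G}=P_{\mathcal G}$, this is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(a) Let $N=\lfloor R^2/(192^2\delta)\rfloor$, $G=I-\one\one^\top/N$ and $b=\frac1{16}\sqrt{\delta/N}\,\one$. The entries of $A(b,G)$ are at most $M=3$ in absolute value. Let $x^*$ be the multiple of $\one$ with $\ip b{x^*}=4\delta$. Then $Gx^*=0$ and $\|x^*\|_1=64\sqrt{\delta N}\le R/3=B$, so $f^*\le f(x^*)$.

Suppose that $\|x\|_0\le N/2$. Then $\ip\one x^2\le\frac N2\|x\|_2^2$, and so
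\[
\|Gx\|_2^2=\|x\|_2^2-\ip\one x^2/N\ge\ip\one x^2/N.
\]
This says that $|\ip bx|\le\frac{\sqrt\delta}{16}\|Gx\|_2$. By Lemma~\ref{lem:noise}, $x$ violates~\eqref{eq:goal}.

(b) Let $G\sim\mathcal S_N$, $b=\frac{\sqrt\delta}{6400}\one_1$ and $A=A(b,G)$. One product with $A$ or $A^\top$ can be simulated by one product with $G$ or $G^\top$.

The kernel of $G$ is almost surely a line, and it is uniformly distributed. With probability at least $0.95$, a unit vector on it has first coordinate $\Omega(N^{-1/2})$ in absolute value. In that case the kernel contains a vector $x^*$ with
\[
\ip b{x^*}=4\delta,\qquad\|x^*\|_2=O(\sqrt{\delta N}),\qquad\|x^*\|_1=O(\sqrt\delta\,N).
\]
Given $\nu$, each vector $G^\top\sigma$ has independent centered Gaussian entries of variance at most $N$. We apply Gaussian tail bounds and a union bound over the $O(N^2)$ rows. With probability at least $0.95$,
\[
\|A\|_{2\to\infty}=O(N),\qquad\|A\|_{1\to\infty}=O(\sqrt{N\log N}).
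\]
Let $M$ be this bound on $\|A\|_{p\to\infty}$, and let $B=R/M$. For a small absolute constant $c'>0$, choose
\[
N=\big\lfloor c'(R^2/\delta)^{1/3}\big\rfloor\ \text{ if }p=2,\qquad
N=\big\lfloor c'(R^2/\delta)^{1/3}/\log^{1/3}(R^2/\delta)\big\rfloor\ \text{ if }p=1.
\]
Then the bound on $\|x^*\|_p$ is at most $B$. If $C$ is large enough, we also have $N\ge10$ and $m,N\le R^2/\delta$. So with probability at least $0.9$, the instance is admissible and separable, and $f^*\le f(x^*)$.

Suppose that the algorithm uses at most $N/2-2$ products on admissible separable instances. On other inputs, stop it at that budget and output $0$ if it has not finished. Given its output $x$, compute $Gx$ and accept if $|x_1|>400\|Gx\|_2$. By Lemma~\ref{lem:noise}, this test accepts with probability at least $0.45$ under $\mathcal S_N$.

Now let $G\sim\mathcal G_N$. The distance from the first column to the span of the others is distributed as $|X|$, with $X$ standard Gaussian. For every $x$, the norm $\|Gx\|_2$ is at least $|x_1|$ times this distance. So for every value of the algorithm's random seed, the test accepts with probability at most $\Pr[|X|<1/400]\le1/400$.

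The test makes $q\le N/2-1$ products, so the factor in Lemma~\ref{lem:gauss} is at most $4$. For every seed, the acceptance probability under $\mathcal S_N$ is therefore at most $\sqrt{4/400}=0.1$. This is a contradiction, so more than $N/2-2$ products are needed.
\end{proof}

\end{document}
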